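# Removing the Premise Variables from Quadratically Certified Fuzzy $H_\infty$ Filters for Nonlinear Systems with Time-Varying Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fuzzy $H_\infty$ filters evaluate the membership functions of the plant, although these usually depend on the state that is being estimated. This paper determines the cost of doing without them. We assume that the Takagi-Sugeno model describes the increments of the nonlinear plant. We also assume that a level $\gamma$ has been certified for measured premises by a strict quadratic Lyapunov-Krasovskii condition whose multiplier does not depend on unmeasured signals. If the delay is measured, we construct a globally Lipschitz filter that needs no premise measurement and attains the same level $\gamma$. If the delay is unmeasured and the certified filter is delay-free, we construct a filter of the same order with level $\sqrt2\,\gamma$ when the state equation is odd, and $\sqrt\Lambda\,\gamma$ in general, where $\Lambda$ is a condition number of the certificate. Lower bounds for all causal filters, on periodically time-varying plants, show that the constant $\sqrt2$ and the order $\sqrt\Lambda$ cannot be improved. Finally, an example shows an unbounded improvement over the common-gain mean-value design.

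## I. Introduction

$H_\infty$ filtering bounds the energy of an estimation error without statistical assumptions on the noise. For nonlinear plants with time-varying delay, the usual approach combines a Takagi-Sugeno (T-S) model with a filter built by parallel distributed compensation (PDC). A delay-dependent design of this kind was given in [2] and refined in [3], [4]. Ma et al. [1] added the integral inequality of [5] and bounds on the membership functions.

However, a PDC filter must know the premise variables. In the benchmark used in [1], the membership function is a strictly monotone function of the state $x_1$. To run the filter one therefore needs $x_1$ without noise, while $x_1$ is part of the signal to be estimated. It is then unclear what the certified level says about the nonlinear plant when only its output is available.

Unmeasured premises have been studied extensively. In [6], [7], the mismatch between true and estimated memberships is treated as a perturbation. The mean value theorem is used in [8]-[10] to obtain a polytopic error model, and the gains must then serve all values of the unmeasured weights at once. Outside the fuzzy literature, contraction along the level sets of the output gives observers under geometric conditions on those sets [11], or in coordinates where the output is part of the state [12]. Incremental detectability gives moving-horizon and full-information estimators [13], [14], which optimize over past trajectories. The exact theory of nonlinear $H_\infty$ estimation leads to infinite-dimensional filters even without delay [15]. To our knowledge, none of these results recovers the level certified with rule-dependent gains.

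This paper shows that this level can be recovered. The model is required to describe increments of the plant (Assumption 1), and the certificate must come from a quadratic multiplier that is independent of unmeasured signals (Definitions 1 and 2). The factors by which the level grows are as follows.

| Delay | State equation | Factor | Optimality |
|---|---|---|---|
| measured | arbitrary | $1$ | no loss |
| unmeasured | the same in all rules | $1$ | no loss |
| unmeasured | odd | $\sqrt2$ | best constant |
| unmeasured | arbitrary | $\sqrt\Lambda$ | best order; no constant suffices |

The measured and estimated outputs may be nonlinear in every case. The first three factors do not depend on the dimension, the number of rules or the size of the nonlinearity. The lower bounds use plants with a known periodic coefficient.

To obtain these results, we replace the elimination lemma of linear design [16] by Kirszbraun's extension theorem [17], [18]. An unmeasured delay needs a further idea, because two trajectories with different delays do not obey a common error equation. We let the filter violate the dissipation inequality, and bound the total violation by means of a fictitious filter that sees everything.

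## II. Preliminaries

Let $\|\cdot\|_T$, $\|\cdot\|_{1,T}$ and $\|\cdot\|_{\rm in}$ denote the norms of $L_2[0,T]$, $H^1[0,T]$ and $H^1[-h,0]$. Consider the plant

$$\dot x=f(t,\chi),\qquad y=g(t,\chi),\qquad z=l(t,\chi),\qquad \chi=(x,x_\tau,w), \tag{1}$$

where $x\in\mathbb R^n$, $x_\tau(t)=x(t-\tau(t))$, $w\in L_2[0,\infty)$ is the noise, $y$ is measured and $z$ is to be estimated. The functions $f,g,l$ are known and vanish at $\chi=0$. Initial histories lie in $H^1[-h,0]$. The delay belongs to a class $\mathcal D$ of measurable functions with values in $[0,h]$, for instance

$$0\le\tau(t)\le h,\qquad \dot\tau(t)\le\rho. \tag{2}$$

The argument $t$ represents exogenous signals available to the filter and is suppressed from now on. All data below may depend measurably on $t$, with all bounds and constants uniform in $t$. For a plant without delay, $x_\tau$ is deleted from $\chi$.

*Plant Rule $i$:* IF $\psi_1$ is $\mathcal M^i_1$ and $\ldots$ and $\psi_m$ is $\mathcal M^i_m$, THEN
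$$\dot x=\mathbf A_i\chi,\qquad y=\mathbf C_i\chi,\qquad z=\mathbf E_i\chi .$$

Here $i=1,\dots,p$ and $\mathbf A_i=[A_i\ A_{\tau i}\ B_i]$, and $\mathbf C_i,\mathbf E_i$ are partitioned likewise. Blending gives $\mathbf A(\upsilon)=\sum_i\upsilon_i\mathbf A_i$, $\mathbf C(\upsilon)$ and $\mathbf E(\upsilon)$. The weights lie in a subset $\mathcal U$ of the unit simplex, which may express bounds on the membership functions.

For two points $\chi,\chi'$ we write $\Delta\chi=\chi-\chi'$, $\Delta f=f(\chi)-f(\chi')$, and so on.

**Assumption 1.** For all $\chi,\chi'$ there is $\upsilon\in\mathcal U$ such that
$$\Delta f=\mathbf A(\upsilon)\Delta\chi,\qquad \Delta g=\mathbf C(\upsilon)\Delta\chi,\qquad \Delta l=\mathbf E(\upsilon)\Delta\chi .$$

This holds with $\mathcal U$ the whole simplex if the Jacobian of $(f,g,l)$ lies in the convex hull of the rules, as in the mean-value approach. Taking $\chi'=0$ gives an ordinary T-S representation of (1).

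*Filter Rule $j$:* IF $\psi_1$ is $\mathcal M^j_1$ and $\ldots$ and $\psi_m$ is $\mathcal M^j_m$, THEN
$$(\dot\zeta,\hat z)=K_j(\zeta,y),\qquad \zeta\in\mathbb R^N .$$

The order $N\ge0$ is arbitrary. Put $e=z-\hat z$ and $\eta=(x,\zeta)$. We describe design criteria in the language of integral quadratic constraints [19].

**Definition 1.** A *multiplier* is a quadratic form $\Pi(x,x_\tau,\zeta,\dot x,\dot\zeta)$, convex in $(\dot x,\dot\zeta)$, for which there is $\beta\ge0$ such that
$$\int_0^T\Pi\,dt\ge-\beta\|\eta\|_{\rm in}^2$$
for all $T>0$, all $\tau\in\mathcal D$ and all $\eta\in H^1[-h,T]$.

If the delay is measured, one may take $\mathcal D=\{\tau\}$, so that $\Pi$ may depend on $\tau(t)$ and $\dot\tau(t)$. For $\gamma,\delta>0$, define
$$Q(\chi,\zeta,\dot x,\dot\zeta,e)=\Pi+\delta(|\eta|^2+|\dot\eta|^2)+|e|^2-\gamma^2|w|^2 .$$
Then arbitrary signals $\eta,e,w$ satisfy
$$\int_0^TQ\,dt\ge\|e\|_T^2+\delta\|\eta\|_{1,T}^2-\gamma^2\|w\|_T^2-\beta\|\eta\|_{\rm in}^2 . \tag{3}$$

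**Definition 2.** A *certificate of level $\gamma$ and order $N$* consists of a multiplier, numbers $\delta,\varepsilon>0$ and bounded gains $K(\upsilon)$ such that, for all $\upsilon\in\mathcal U$, $\chi$ and $\zeta$,
$$Q\big(\chi,\zeta,\mathbf A(\upsilon)\chi-u,\;k,\;\mathbf E(\upsilon)\chi-\hat z\big)\le-\varepsilon(|\chi|^2+|\zeta|^2), \tag{4}$$
where $(u,k,\hat z)=K(\upsilon)(\zeta,\mathbf C(\upsilon)\chi)$. The certificate is of *filter type* if $u\equiv0$.

Filter-type certificates cover the PDC filter above. The term $u$ also admits observers that contain a copy of the delayed model; in that case $x$ in (4) is the observation error. The gains need not be affine in $\upsilon$. If (4) holds with $\delta=0$, it holds for small $\delta>0$ after halving $\varepsilon$.

The usual strict linear matrix inequality (LMI) criteria give certificates. Such a criterion starts from a quadratic functional $V\ge0$ with $V(0)\le\beta\|\eta\|_{\rm in}^2$ and a bound
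$$\dot V\le\Theta(x,x_\tau,\zeta,\dot x,\dot\zeta,\xi).$$
Here $\Theta$ is a quadratic form, convex in $\dot\eta$, and $\xi$ collects auxiliary signals such as $\zeta(t-\tau)$ and integral averages. Suppose that the coefficients of $\Theta$ do not depend on unmeasured signals. The LMI makes $\Theta+|e|^2-\gamma^2|w|^2$ negative definite in $(\chi,\zeta,\xi)$ along the model. In particular, $\Theta$ is negative definite in $\xi$ alone. Hence $\Pi=\max_\xi\Theta$ is a multiplier satisfying (4).

This applies to both theorems of [1], read as their derivation requires: with $P,Y,Z>0$, with $-(1-\rho)Y$ in the delayed block, with $J_{ij},K_{ij}\ge0$, and with the lower membership bounds multiplying $K_{ij}$.

*Premise-free $H_\infty$ filter issue.* A filter is *premise-free* if it is driven only by $y$ and $t$, and by $\tau$ when the delay is measured. It *attains the level* $\gamma_0$ if $\|e\|_T\le\gamma_0\|w\|_T$ for zero initial histories and all $T$, $w$ and $\tau\in\mathcal D$. Given a certificate, we seek a premise-free filter whose error system has a state $\eta$ satisfying
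$$\|e\|_T^2+\delta\|\eta\|_{1,T}^2\le\kappa\big(\gamma^2\|w\|_T^2+\beta\|\eta\|_{\rm in}^2\big), \tag{5}$$
with $\kappa$ as small as possible.

Inequality (5) gives the level $\sqrt\kappa\,\gamma$. It also gives global asymptotic stability of $\eta=0$ for $w=0$. Indeed, the $H^1[t-h,t]$ norm of $\eta$ is bounded by a multiple of $\|\eta\|_{\rm in}$, and it tends to zero because $\eta\in H^1[0,\infty)$.

The following classical result will be used.

**Lemma 1 [17], [18].** A nonexpansive map from a subset of a Hilbert space into a Hilbert space has a nonexpansive extension to the whole space.

## III. Main Results

We first need a version of Lemma 1 that allows additive slack and gives a Lipschitz formula. Constructing extensions by convex analysis is an idea of [20], [21].

**Lemma 2.** Let $0<\theta<1$. Let $(a_j,b_j,r_j)_{j\in I}$ be a nonempty family, with $a_j,b_j$ in Euclidean spaces and $r_j\ge0$, such that
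$$|b_j-b_k|^2\le\theta|a_j-a_k|^2+r_j+r_k\qquad(j,k\in I). \tag{6}$$
Then for every $a$ the program
$$\min_{b,v}\ \Big\{\sup_{j}\big(|b-b_j|^2-\theta|v-a_j|^2-r_j\big)+\frac{\theta}{1-\theta}|v-a|^2\Big\} \tag{7}$$
is strongly convex and has a unique solution. Its $b$-component $\Phi(a)$ is Lipschitz with constant $1/(2\sqrt{1-\theta})$ and satisfies
$$|\Phi(a)-b_j|^2\le|a-a_j|^2+r_j\qquad(j\in I). \tag{8}$$

*Proof.* Put $\mu=\theta/(1-\theta)>\theta$. The objective equals
$$|b|^2+(\mu-\theta)|v|^2-2\mu v^Ta+\mu|a|^2+\sigma(b,v),$$
where $\sigma$ is a supremum of affine functions and does not depend on $a$. It is therefore lower semicontinuous and strongly convex.

Let $(\mathbf e_j)$ be the standard basis of $\ell_2(I)$. By (6), the map $(\sqrt\theta\,a_j,\sqrt{r_j}\,\mathbf e_j)\mapsto b_j$ is well defined and nonexpansive. Extending it to $(\sqrt\theta\,a,0)$ by Lemma 1 gives a point $b$ at which the objective, with $v=a$, is at most zero.

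Thus a unique minimizer $(\Phi(a),v)$ exists, and its value is at most zero. Consequently,
$$|\Phi(a)-b_j|^2-r_j\le\theta|v-a_j|^2-\mu|v-a|^2\le|a-a_j|^2 .$$
The last step uses $|s+s'|^2\le|s|^2/\theta+|s'|^2/(1-\theta)$. This proves (8).

The optimality condition is $(-2b,\,2\mu a-2(\mu-\theta)v)\in\partial\sigma(b,v)$. For two values of $a$, monotonicity of $\partial\sigma$ yields
$$|\Delta b|^2\le\mu\,\Delta v^T\Delta a-(\mu-\theta)|\Delta v|^2\le\frac{\mu^2|\Delta a|^2}{4(\mu-\theta)}=\frac{|\Delta a|^2}{4(1-\theta)} .\qquad\blacksquare$$

Below, the index is $\chi$, and the data are continuous in $\chi$ and measurable in $t$. The supremum can then be taken over a countable dense set. The objective is thus a normal integrand, and its unique minimizer is measurable in $t$ [22, Thm. 14.37]. The data vanish at $\chi=0$, so (8) gives $\Phi(0)=0$. The filters below therefore have unique global solutions.

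The next lemma removes the gains from the certificate.

**Lemma 3.** Under Assumption 1 and (4), there is $\lambda>0$ such that, for all $\chi,\chi'$,
$$Q(\Delta\chi,0,\Delta f,0,\Delta l)\le\lambda|\Delta g|^2-\tfrac\varepsilon2|\Delta\chi|^2 . \tag{9}$$

*Proof.* Apply (4) to $\Delta\chi$, with $\zeta=0$ and with $\upsilon$ from Assumption 1. Then $(u,k,\hat z)=K(\upsilon)(0,\Delta g)$ is bounded by a multiple of $|\Delta g|$. Replacing this vector by zero changes $Q$ by at most $C(|\Delta\chi||\Delta g|+|\Delta g|^2)$ for a constant $C$. Young's inequality gives (9). $\blacksquare$

We can now treat a measured delay.

**Theorem 1.** Suppose that Assumption 1 holds, that a certificate of level $\gamma$ and order $N$ exists, and that the delay is measured. Then the globally Lipschitz premise-free filter (11), with state $(\hat x,\hat\zeta)\in\mathbb R^{n+N}$, satisfies (5) with $\kappa=1$ and $\eta=(x-\hat x,-\hat\zeta)$. In particular, it attains the level $\gamma$.

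*Proof.* Write $s=(\chi,\zeta)$ and $d=(\dot x,\dot\zeta,e)$. The form $Q$ is strongly convex in $d$, and (4) gives $\min_dQ(s,d)\le-\varepsilon|s|^2$. Completing the square,
$$Q(s,d)=|R(d-Ss)|^2-|Hs|^2 \tag{10}$$
with $R,R^{-1},S,H$ bounded. For each $\chi$ put
$$s_\chi=(\chi,0),\qquad d_\chi=(f(\chi),0,l(\chi)),$$
$$a_\chi=\big(Hs_\chi,\sqrt{2\lambda}\,g(\chi)\big),\qquad b_\chi=R(d_\chi-Ss_\chi),\qquad r_\chi=0 .$$
By (9) and (10),
$$|\Delta b|^2\le|H\Delta s|^2+\lambda|\Delta g|^2-\tfrac\varepsilon2|\Delta\chi|^2\le\theta|\Delta a|^2 ,$$
provided that $\theta\in[\frac12,1)$ and $(1-\theta)\|H\|^2\le\varepsilon/2$. Let $\Phi$ be given by Lemma 2. With $\hat s=(\hat x(t),\hat x(t-\tau(t)),0,\hat\zeta(t))$, define the filter by
$$(\dot{\hat x},\dot{\hat\zeta},\hat z)=\hat d:=S\hat s+R^{-1}\Phi\big(H\hat s,\sqrt{2\lambda}\,y\big). \tag{11}$$

Along a trajectory $y=g(\chi)$, so the second components of $a_\chi$ and of the argument of $\Phi$ agree. By (8) and (10),
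$$Q(s_\chi-\hat s,\;d_\chi-\hat d)=|b_\chi-\Phi|^2-|H(s_\chi-\hat s)|^2\le0 .$$
The left side is $Q$ evaluated along $\eta=(x-\hat x,-\hat\zeta)$, $w$ and $e$. Integration and (3) give (5) with $\kappa=1$. $\blacksquare$

*Remark 1.* The plant need not be stable in Theorem 1. A PDC observer has $N=0$, so (11) has the same order as that observer. Different pairs $\chi,\chi'$ may use different gains in Lemma 3, and no gain has to work for all rules.

When the delay is unmeasured, $\hat s$ is unavailable, and $Q$ must be decomposed differently. Put
$$\pi=(\chi,\dot x,z),\qquad c=(\dot\zeta,\hat z),\qquad \pi_\chi=(\chi,f(\chi),l(\chi)),$$
and regard $Q$ as a form in $(\pi,\zeta,c)$ through $e=z-\hat z$.

**Lemma 4.** For a filter-type certificate,
$$Q=|R(c-S\pi-G\zeta)|^2-|H(\zeta-J\pi)|^2-\omega(\pi), \tag{12}$$
where $R,R^{-1},S,G,H,J$ are bounded matrices, in general different from those in (10), and $\omega$ is a quadratic form in $(\chi,\dot x)$ only. Moreover,
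$$\omega_\upsilon(\chi):=\omega(\chi,\mathbf A(\upsilon)\chi)\ge\varepsilon|\chi|^2\qquad(\upsilon\in\mathcal U), \tag{13}$$
and every trajectory of (1) with $\tau\in\mathcal D$ satisfies
$$\int_0^T\omega(\pi)\,dt\le\gamma^2\|w\|_T^2+\beta\|x\|_{\rm in}^2 . \tag{14}$$

*Proof.* The form $Q$ is strongly convex in $c$, which gives the first square. By (4) with $\chi=0$, we have $\min_cQ(0,\zeta,c)\le-\varepsilon|\zeta|^2$. A second completion of squares gives (12), with
$$-\omega(\pi)=\max_\zeta\min_cQ(\pi,\zeta,c).$$
The variable $z$ enters $Q$ only through $|z-\hat z|^2$, so it disappears in the minimum. Inequality (13) follows from this formula and (4).

For (14), attach to the trajectory the fictitious filter $\tilde c=(\dot{\tilde\zeta},\tilde z)=S\pi+G\tilde\zeta$ with zero history. By (12), $Q(\pi,\tilde\zeta,\tilde c)\le-\omega(\pi)$. Since (3) holds for arbitrary signals, it applies to $(x,\tilde\zeta)$ and gives (14). $\blacksquare$

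Let $\Lambda\ge1$ be any number for which a bounded matrix $W_0$ satisfies
$$\omega_\upsilon(\chi)\le|W_0\chi|^2\le\Lambda\,\omega_\upsilon(\chi)\qquad\text{for all }\upsilon\in\mathcal U\text{ and }\chi . \tag{15}$$
A finite $\Lambda$ exists by (13). If all $\mathbf A_i$ are equal, one can take $\Lambda=1$.

**Theorem 2.** Suppose that Assumption 1 holds and that a filter-type certificate of level $\gamma$ and order $N$ exists. Then there is a globally Lipschitz premise-free filter of order $N$, which contains no delay and does not measure $\tau$, such that (5) holds with $\eta=(x,\zeta)$ and

1. $\kappa=\Lambda$ for arbitrary $f$;
2. $\kappa=2$ if $f(-\chi)=-f(\chi)$.

The levels attained are $\sqrt\Lambda\,\gamma$ and $\sqrt2\,\gamma$, respectively. No symmetry of $g$ or $l$ is required.

*Proof.* We first choose a matrix $W$ and numbers $r_\chi\ge0$ such that
$$\omega(\Delta\pi)\le|W\Delta\chi|^2+r_\chi+r_{\chi'},\qquad |W\chi|^2+r_\chi\le\kappa\,\omega(\pi_\chi), \tag{16}$$
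where $\Delta\pi=\pi_\chi-\pi_{\chi'}$.

In case 1, take $W=W_0$ and $r_\chi=0$. By Assumption 1, $\omega(\Delta\pi)=\omega_\upsilon(\Delta\chi)$ and $\omega(\pi_\chi)=\omega_{\upsilon'}(\chi)$ for some $\upsilon,\upsilon'\in\mathcal U$. Thus (15) gives (16).

In case 2, take $W=0$ and $r_\chi=2\omega(\pi_\chi)\ge0$. Since $f$ is odd,
$$\big(\chi+\chi',\,f(\chi)+f(\chi')\big)=\big(\chi-(-\chi'),\,f(\chi)-f(-\chi')\big)$$
is an increment of the plant. Hence $\omega(\pi_\chi+\pi_{\chi'})\ge0$ by Assumption 1 and (13). The parallelogram identity now gives
$$\omega(\Delta\pi)=2\omega(\pi_\chi)+2\omega(\pi_{\chi'})-\omega(\pi_\chi+\pi_{\chi'})\le r_\chi+r_{\chi'} .$$

In both cases, the left side of (9) is (12) evaluated at $\pi=\Delta\pi$, $\zeta=0$, $c=0$. Together with (16), this yields
$$|RS\Delta\pi|^2\le|HJ\Delta\pi|^2+|W\Delta\chi|^2+r_\chi+r_{\chi'}+\lambda|\Delta g|^2-\tfrac\varepsilon2|\Delta\chi|^2 . \tag{17}$$
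Put
$$a_\chi=\big(HJ\pi_\chi,\;W\chi,\;\sqrt{2\lambda}\,g(\chi)\big),\qquad b_\chi=RS\pi_\chi .$$
Since $|HJ\Delta\pi|^2+|W\Delta\chi|^2\le C|\Delta\chi|^2$ for a constant $C$, inequality (17) implies (6) for $\theta$ close to $1$. With $\Phi$ from Lemma 2, define the filter
$$(\dot\zeta,\hat z)=G\zeta+R^{-1}\Phi\big(H\zeta,\;0,\;\sqrt{2\lambda}\,y\big). \tag{18}$$
Along a trajectory, (12), (8) and (16) give
$$Q=|\Phi-b_\chi|^2-|H(\zeta-J\pi_\chi)|^2-\omega(\pi_\chi)\le|W\chi|^2+r_\chi-\omega(\pi_\chi)\le(\kappa-1)\,\omega(\pi_\chi).$$
Integrate this inequality. Bounding the left side from below by (3) and the right side from above by (14) gives (5). $\blacksquare$

*Remark 2.* Oddness is used only to obtain (17) with $W=0$ and $r_\chi=2\omega(\pi_\chi)$. This two-point inequality contains no gains and is sufficient for the level $\sqrt2\,\gamma$ for any $f$.

It is also necessary for any Lipschitz law $c=\mathcal K(\zeta,y)$ to achieve $Q\le-\varepsilon(|\chi|^2+|\zeta|^2)$ on the plant. Such a law gives (12) as in Lemma 4. Evaluating its inequality at $\chi$ and $\chi'$ with $\zeta=J(\pi_\chi+\pi_{\chi'})/2$ and adding gives
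$$|R(S\Delta\pi-\Delta c)|^2\le|HJ\Delta\pi|^2+2\omega(\pi_\chi)+2\omega(\pi_{\chi'})-\varepsilon|\Delta\chi|^2 .$$
Since $|\Delta c|\le C|\Delta g|$, Young's inequality yields (17). Thus (17) determines, within a factor $\sqrt2$, what such laws can achieve with a quadratic multiplier.

Next we show that the losses in Theorem 2 cannot be avoided by any causal filter, whatever its dimension or structure.

**Theorem 3.** Let $\mathcal D$ be the class (2) with $\rho=0$ and a suitable $h$. The following plants exist. Each is periodic in $t$, satisfies Assumption 1, and has a filter-type PDC certificate of every level $\gamma>1$.

1. For every $\gamma_0<\sqrt2$, there is a plant with odd $f,g,l$ for which no causal filter driven by $y$ and $t$ attains the level $\gamma_0$.
2. For every $b\in(0,1/\sqrt2)$, there is a plant with one state and two rules for which (15) holds with $\Lambda=5/b^2$, and no such filter attains the level $1/(2b)$.

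*Proof.* *The plants.* Let $M\ge2$. Let $v_1,\dots,v_M\in\mathbb R^{M-1}$ be the unit vertices of a regular simplex, so that $\sum_jv_j=0$ and $v_j^Tv_k=-1/(M-1)$ for $j\ne k$. Let $v(t)$ run cyclically through these vertices, staying at each for a time $L$, and put $h=ML$.

Fix $\alpha,b>0$ with $\alpha^2+2b^2=1$ and a scalar 1-Lipschitz function $\varphi$ with $\varphi(0)=0$. With $w=(w_1,w_2)\in\mathbb R\times\mathbb R^{M-1}$, consider
$$\dot x=-x+q,\qquad y=q,\qquad z=x_\tau,\qquad q=\alpha\,\varphi(x_\tau,w_1)\,v(t)+b\,w_2 . \tag{19}$$
Write $\nu=(x_\tau,w)$. Then $\Delta q=\Gamma\Delta\nu$ with $\Gamma=[\alpha v\xi^T\ \ bI]$ for some $|\xi|\le1$, and $\|\Gamma\|^2\le\alpha^2+b^2=1-b^2$. As rules, take the vertices of a polytope that contains all these matrices and lies in $\{\|\Gamma\|<1\}$. Assumption 1 holds.

*The certificate.* Take $N=0$. The functional $\gamma^2\big(|x|^2+\int_{t-\tau}^t|x|^2ds\big)$ shows that
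$$\Pi=\gamma^2\big(2x^T\dot x+|x|^2-|x_\tau|^2\big)$$
is a multiplier. Use the filter $\hat z=[I\ 0]\,\Gamma^Ty$, which is affine in the weights. With $q=\Gamma\nu$, its error is $e=[I\ 0](I-\Gamma^T\Gamma)\nu$, so $|e|^2\le|\nu|^2-|q|^2$. For $\delta=0$ we obtain
$$Q\le-\gamma^2|x-q|^2-(\gamma^2-1)\big(|\nu|^2-|q|^2\big).$$
This is uniformly negative definite for $\gamma>1$, which proves (4).

*The lower bound.* Suppose that $\varphi(v_j,\sigma)=1$ for all $j$ and some number $\sigma$. Let $x$ solve $\dot x=-x+v(t)$ with zero history. For $j=1,\dots,M$, consider on $[0,T]$ the scenario
$$\tau\equiv jL,\qquad w_1\equiv\sigma,\qquad w_2(t)=\frac{1-\alpha\,\varphi(x(t-jL),\sigma)}{b}\,v(t).$$
In every scenario the state is $x$ and the output is $y=v$. A causal filter therefore produces the same $\hat z$ in all of them, while the targets are $z_j(t)=x(t-jL)$.

Since $|x|\le1$, the integral of $|x-v|^2$ over each interval on which $v$ is constant is at most $2$. Let $T\to\infty$ and then $L\to\infty$. The time average of $|z_j(t)-v(t-jL)|^2$ tends to zero. Hence the time average of $|w|^2$ tends to $\sigma^2+(1-\alpha)^2/b^2$ in each scenario. On the other hand,
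$$\frac1M\sum_j|z_j-\hat z|^2\ge\frac1M\sum_j|z_j|^2-\Big|\frac1M\sum_jz_j\Big|^2 .$$
The time average of the right side tends to $1$, because the vectors $v(t-jL)$ run through all vertices. Note also that $(1-\alpha)/b=2b/(1+\alpha)<2b$. The infimum $\gamma_L$ of the attainable levels therefore satisfies
$$\liminf_{L\to\infty}\gamma_L^2\ge\frac1{\sigma^2+(1-\alpha)^2/b^2}>\frac1{\sigma^2+4b^2}. \tag{20}$$

*Part 1.* Let $\sigma^2=M/(2M-2)$ and $\mathcal S=\{(v_j,\sigma):1\le j\le M\}$. For $j\neq k$ we have $|v_j+v_k|^2+4\sigma^2=4$, and for $j=k$ this quantity is larger. Every point of $\mathcal S$ is thus at distance $2$ from $-\mathcal S$. The function
$$\varphi=\tfrac12\big(\operatorname{dist}(\cdot,-\mathcal S)-\operatorname{dist}(\cdot,\mathcal S)\big)$$
is odd, 1-Lipschitz and equal to $1$ on $\mathcal S$. The right side of (20) tends to $2$ as $M\to\infty$ and $b\to0$.

*Part 2.* Let $M=2$, $\sigma=0$ and $\varphi=|x_\tau|$. The two rules $\Gamma=[\pm\alpha\ \ 0\ \ b]$ suffice, and (20) gives $\gamma_L>1/(2b)$ for large $L$. For $\delta=0$,
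$$\omega_\upsilon(\chi)=\gamma^2\big(|\chi|^2-2xq\big),\qquad 2|xq|\le\sqrt{1-b^2}\,|\chi|^2 .$$
Thus $\omega_\upsilon$ lies between $\frac12\gamma^2b^2|\chi|^2$ and $2\gamma^2|\chi|^2$. For small $\delta>0$, (15) holds with $W_0=\sqrt2\,\gamma I$ and $\Lambda=5/b^2$. $\blacksquare$

The simplex in this proof is the extremal configuration of Jung's classical theorem on enclosing balls.

*Remark 3.* Three points about the scope of the results should be noted.

- Assumption 1 cannot be weakened to a T-S representation about the origin alone. Let $z=w$ and $y=g(w)$, where $g(w)/w\in[1,2]$ and $g$ is not injective. A filter that measures the ratio $g(w)/w$ makes no error, while filters that see only $y$ have levels bounded away from zero.
- Multipliers that depend on unmeasured premises, or on an unmeasured $\tau(t)$, are not covered.
- The map $\Phi$ is static and is defined by the convex program (7), but its objective involves a global maximization over $\chi$. We make no claim about the complexity of evaluating it.

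## IV. Numerical Example

In this section, Theorem 1 is compared with the mean-value design that uses a common gain. All values are obtained in closed form.

### A. Example 1

For $k>0$, consider the plant without delay
$$\dot x=-x+w_1,\qquad y=k\int_0^x|\cos s|\,ds+w_2,\qquad z=k\sin x .$$
The slopes $(c,d)$ of the two nonlinearities lie in the triangle with vertices $(0,0)$, $(k,k)$ and $(k,-k)$. These three rules satisfy Assumption 1, and the premise variable is the unmeasured state.

Take $N=0$, $\Pi=2x\dot x$, $\gamma=1$, and the PDC gains $u=c(\upsilon)y$, $\hat z=0$ in (4). For $\delta=0$,
$$Q=-x^2-(x-w_1)^2-(cx+w_2)^2-(c^2-d^2)x^2 ,$$
which is negative definite because $|d|\le c$. Theorem 1 gives a first-order premise-free filter of level $1$ for every $k$. In this simple case the level can be confirmed independently: $z$ is a 1-Lipschitz function of $y-w_2$, and one may apply that function to $y$.

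The common-gain design requires (4) with $u=Ly$, $\hat z=L_0y$ and $\Pi=2Px\dot x$, where $L$ and $L_0$ do not depend on the rule. At the first rule, maximizing over $w$ gives $P>0$ and $P(1+L^2)<2\gamma^2$. Hence $P<2\gamma^2$ and $P|L|<\gamma^2$. At the other two rules, setting $w=0$ gives
$$k^2(\pm1-L_0)^2<2P+2PLk .$$
For one of the two signs the left side is at least $k^2$. Therefore $\gamma>k/\sqrt{2k+4}$. Table I lists some values.

**Table I. The certified attenuation level $\gamma$**

| Method | Premise measured | $k=10$ | $k=100$ | $k=1000$ |
|---|---|---|---|---|
| PDC observer | yes | 1 | 1 | 1 |
| Common-gain design | no | $>2.04$ | $>7.00$ | $>22.33$ |
| Theorem 1 | no | 1 | 1 | 1 |

*Remark 4.* Both premise-free designs use the same three rules and the same class of Lyapunov functions. The unbounded gap comes entirely from requiring one gain to serve every rule.

## V. Conclusions

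This paper has determined the cost of removing premise measurements from fuzzy $H_\infty$ filters, for incremental T-S models and quadratic multipliers that do not depend on unmeasured signals. With a measured delay, the certified level is preserved. With an unmeasured delay, it grows by at most $\sqrt2$ for odd state equations and by at most $\sqrt\Lambda$ in general. On periodically time-varying plants, the first bound is exact and the second has the right order. Within this class, any future improvement of the LMI conditions for measured premises carries over to filters that do not measure them. Efficient evaluation of (7) and sharp constants for time-invariant plants remain open.
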